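# Optimal Communication Complexity of Distributed Gradient Clipping under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhuang, Lei and Liao proved that local gradient clipping (CELGC) on $N$ machines finds an $\epsilon$-stationary point of an $(L_0,L_1)$-smooth function with linear speedup and $O(\Delta L_0\sigma\epsilon^{-3})$ communication rounds, provided the noise is bounded, symmetric and unimodal. We sharpen this theorem and determine how far it can be sharpened. The unmodified algorithm needs only $O(\Delta(NL_0+L_1\sigma)\epsilon^{-2})$ rounds, without symmetry or unimodality. With a clipped server step it needs $O(\Delta L_0\epsilon^{-2}+\Delta L_1\epsilon^{-1})$ rounds, and bounded variance suffices. We then prove a matching lower bound for all randomized algorithms. It determines the minimax number of rounds up to a universal constant, for every number of machines and every communication interval. Earlier distributed lower bounds lose logarithmic factors, even when $L_1=0$. Ours loses none, and it holds for additive truncated Gaussian noise, hence under the noise assumptions of Liu et al.

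## 1 Introduction

Gradient clipping is the usual remedy for exploding gradients. Its theory rests on the relaxed smoothness condition $\|\nabla^2 f\|\le L_0+L_1\|\nabla f\|$ [2, 3]. Liu et al. [1] carried this theory to distributed training. In their algorithm, CELGC, each of $N$ machines takes $I$ clipped stochastic gradient steps, and the weights are then averaged. They obtained $O(\Delta L_0\sigma^2/(N\epsilon^4))$ iterations and $O(\Delta L_0\sigma/\epsilon^3)$ rounds. Their theorem assumes bounded, symmetric, unimodal noise, together with $\sigma\ge1$, $\epsilon=O(L_0/L_1)$ and $N\le1/\epsilon$. The later algorithm EPISODE [4] dispenses with symmetry, but its round bound is still of order $\epsilon^{-3}$.

Two gaps remain. First, order $\epsilon^{-2}$ rounds can be reached by giving up local updates and splitting a large minibatch across the machines [5]. It is unclear whether local clipping really costs an extra factor $1/\epsilon$. Second, even the minibatch rate is not known to be optimal in the setting of [1]. The distributed lower bounds [7, 8] lose logarithmic factors and do not involve $L_1$. Moreover, the standard hard oracles [5, 6] err by about $\sigma^2/\epsilon$ with probability about $\epsilon^2/\sigma^2$, which the assumptions of [1] exclude. This leads to the following question.

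**How many communication rounds does linear speedup require under relaxed smoothness, and can local gradient clipping attain that number?**

We answer both parts up to universal constants. Write $L_\epsilon=L_0+L_1\epsilon$. Our contributions are as follows; see also Table 1.

- We show that CELGC itself has linear speedup with $O(\Delta(NL_0+L_1\sigma)/\epsilon^2)$ rounds. In the regime of [1] this is never worse than their bound, and for fixed $N$ it saves a factor of order $1/\epsilon$. A clipped server step lowers the count to $O(\Delta L_\epsilon/\epsilon^2)$, for every $N$ and $\sigma$, under bounded variance alone.
- We determine the minimax number of rounds for all $N,I,L_0,L_1$ and $\sigma$, with no logarithmic gap. The new part of this statement is the lower bound, since minibatch methods [5] also attain the upper bound.
- The lower bound holds for additive isotropic noise, Gaussian or truncated Gaussian, whose law is known to the algorithm. We know of no earlier $\Omega(\epsilon^{-4})$ bound for general algorithms with such noise, even on one machine.

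**Table 1.** Rounds needed for linear speedup with homogeneous data. Here $N$ lies between a large constant and $\sigma/\epsilon$. The first two rows require $\epsilon=O(L_0/L_1)$, and $\widetilde\Omega$ hides logarithms.

| Result | Noise | Rounds |
|---|---|---|
| CELGC [1] | bounded, symmetric, unimodal | $O(\Delta L_0\sigma\epsilon^{-3})$ |
| EPISODE [4] | bounded | $O(\Delta(L_0+L_1\sigma)\sigma\epsilon^{-3})$ |
| Minibatch normalized SGD [5] (no local steps) | bounded variance | $O(\Delta L_\epsilon\epsilon^{-2})$ |
| **CELGC (Corollary 1a)** | bounded | $O(\Delta(NL_0+L_1\sigma)\epsilon^{-2})$ |
| **CELGC with a server step (Corollary 1b)** | bounded variance | $O(\Delta L_\epsilon\epsilon^{-2})$ |
| Lower bounds [7, 8] | bounded variance | $\widetilde\Omega(\Delta L_0\epsilon^{-2})$ |
| **Lower bound (Theorem 2)** | bounded, symmetric, unimodal | $\Omega(\Delta L_\epsilon\epsilon^{-2})$ |

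## 2 Related Work

**Gradient Clipping and Normalization.** Zhang et al. [2] introduced relaxed smoothness, and [3] improved their analysis. The bias of a clipped stochastic gradient is studied in [10, 11]. Our Lemma 1 uses the separation into small and large gradients that is familiar from those works. Liang and Luo [5] recently settled the single-machine complexity for $L_0>0$. Under bounded variance it is $\Theta(\Delta L_\epsilon\epsilon^{-2}(1+\sigma^2/\epsilon^2))$. They also treat heavy-tailed noise, which we do not.

**Communication-Efficient Algorithms.** For $L_1=0$, our bound for CELGC reduces to the local SGD rate of Koloskova et al. [12]. Separate local and server step sizes appear in [13]. Fradin et al. [9] show that a server factor $\sqrt N$ lets local SGD match minibatch SGD on smooth problems. Demidovich et al. [14] combine local steps with clipping-type server step sizes under generalized smoothness. We take the server step from this line of work.

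**Lower Bounds.** Carmon et al. [16] and Arjevani et al. [6] proved the sequential lower bounds for smooth nonconvex problems. From them we borrow a chain of hidden random directions, built from functions that are flat near zero. Drori and Shamir [18] give lower bounds specific to SGD. We describe parallel methods by the dependence graphs of [17].

Up to logarithmic factors, the better of a minibatch method and a single-machine method is known to be optimal for smooth convex [15] and smooth nonconvex problems [7, 8, 9]. A logarithm arises naturally when progress is triggered by a rare informative sample, because one of $N$ machines may be lucky. In a related model with limited bandwidth, Tyurin [19] remarks that removing the logarithms would likely need a different proof strategy. Our oracle has no rare informative samples.

## 3 Preliminaries, Notations and Problem Setup

**Notations.** We use $\|\cdot\|$ for the Euclidean and operator norms. We write $[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For $\lambda\in(0,\infty]$, let $\operatorname{clip}_\lambda(a)=\min\{1,\lambda/\|a\|\}\,a$. A positive number divided by zero is $\infty$. The letters $c,C$ and the symbols $O,\Omega,\Theta$ involve only universal constants.

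**Problem Setup.** All machines sample from the same distribution $\mathcal D$, and $f(x)=\mathbb E_{\xi\sim\mathcal D}F(x;\xi)$. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

**Assumption 1.**

(i) $f:\mathbb R^d\to\mathbb R$ is twice differentiable and $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x$. Here $L_0,L_1\ge0$ are not both zero.

(ii) $f(x_0)-\inf f\le\Delta$.

(iii) For all $x$, the noise $\nabla F(x;\xi)-\nabla f(x)$ has mean zero and second moment at most $\sigma^2$.

**Assumption 2** (the noise model of [1]). For all $x$:

(i) the noise has norm at most $\sigma$ almost surely;

(ii) the noise has a density that depends only on its norm and decreases with it.

**Remark.** Our upper bounds never use Assumption 2(ii). Our lower bound holds under both assumptions in full. Its noise is a truncated Gaussian, one of the examples named in [1].

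**Definition 1.** An *$(N,I,R)$-method* runs for $R$ rounds. In each round, each of $N$ machines makes $I$ successive queries. A query at $x$ returns $\nabla F(x;\xi)$ for a fresh independent sample $\xi$. Each query point is a measurable function of a shared random seed, all responses from earlier rounds, and the same machine's earlier responses. The output is a measurable function of the seed and all responses. The iteration complexity is $T=RI$.

Two dimensionless quantities govern the results:
$$S=\frac{\Delta L_\epsilon}{\epsilon^2}=\frac{\Delta L_0}{\epsilon^2}+\frac{\Delta L_1}{\epsilon},\qquad B=1+\frac{\sigma^2}{\epsilon^2}.$$

## 4 Algorithm and Theoretical Analysis

### 4.1 Main Difficulty and the Algorithm Design

The analysis in [1] bounds the drift of a machine by adding up the lengths of its steps, which gives order $\eta I\sigma$. The noise contributes only $\eta\sqrt I\sigma$. To use this cancellation, one must control the bias of clipping and the unbounded smoothness constant together. We do so by comparing each clipped stochastic gradient with the *clipped* true gradient at the last synchronization point.

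**Algorithm 1** (local gradient clipping with a server step). The parameters are $\eta,\tau,\alpha,\rho>0$. For $r=0,\dots,R-1$:

1. Each machine $i$ sets $x^i_{r,0}=x_r$ and, for $s=0,\dots,I-1$, computes
$$x^i_{r,s+1}=x^i_{r,s}-\eta\operatorname{clip}_\tau\big(\nabla F(x^i_{r,s};\xi^i_{r,s})\big).$$
2. The machines communicate and set
$$x_{r+1}=x_r+\operatorname{clip}_\rho\Big(\frac\alpha N\sum_{i=1}^N(x^i_{r,I}-x_r)\Big).$$

The output is drawn uniformly from $x_0,\dots,x_{R-1}$.

If $\alpha=1$ and $\eta\tau I\le\rho$, step 2 is plain averaging. Algorithm 1 is then CELGC with $\gamma=\eta\tau$.

### 4.2 A Lemma for Clipped Random Variables

The next lemma replaces the truncation lemma of [1]. It needs no symmetry, and we apply it both to the machines and to the server.

**Lemma 1.** Let $a,b\in\mathbb R^d$ and $\lambda\in(0,\infty]$.

(a) The map $\operatorname{clip}_\lambda$ is 1-Lipschitz, and $\|\operatorname{clip}_\lambda(a)-\operatorname{clip}_\lambda(b)\|\le2\min\{1,\lambda/\|a\|\}\|a-b\|$.

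(b) If $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le v^2$, then
$$\|\mathbb E\operatorname{clip}_\lambda(a+Z)-\operatorname{clip}_\lambda(a)\|\le\frac{v^2}{2\lambda}+\frac{4v}{\lambda}\|\operatorname{clip}_\lambda(a)\|.$$
The first term can be dropped if $\|Z\|\le\lambda/2$ almost surely.

### 4.3 Main Results

**Theorem 1.** Suppose Assumption 1 holds. Let $\epsilon>0$, $\theta=1/100$ and $\rho=\theta/L_1$. Take $\tau\ge(\epsilon+\sigma)/\theta$. Unless Assumption 2(i) holds, also require $\tau\ge\sigma^2/(\theta\epsilon)$. Put $\beta=\alpha\eta I$, and suppose that
$$\eta I\le\frac\theta8\min\Big\{\frac1{L_0+L_1\tau},\frac{\epsilon\sqrt I}{\sigma L_\epsilon}\Big\},\qquad \beta\le\frac{\theta^2}{L_\epsilon}\min\Big\{1,\frac{NI\epsilon^2}{\sigma^2}\Big\}.\tag{1}$$
If $R\ge4\Delta/(\beta\epsilon^2)$, then Algorithm 1 satisfies $\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x_r)\|\le\epsilon$.

**Corollary 1.** Let $S\ge1$, and take the smallest $\tau$ allowed by Theorem 1.

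(a) CELGC reaches accuracy $\epsilon$ in
$$R=O\Big(\frac{\Delta(L_0+L_1\tau)}{\epsilon^2}+\frac{S\sigma}{\epsilon\sqrt I}+\frac{S\sigma^2}{NI\epsilon^2}\Big)\tag{2}$$
rounds. If Assumption 2(i) holds and $N\le\sigma/\epsilon$, a suitable $I$ gives
$$T=O\Big(\frac{\Delta L_\epsilon\sigma^2}{N\epsilon^4}\Big),\qquad R=O\Big(\frac{\Delta(NL_0+L_1\sigma)}{\epsilon^2}\Big).$$

(b) With a suitable $\alpha$, Algorithm 1 reaches accuracy $\epsilon$ in $R=O(S+SB/(NI))$ rounds. For $I=\lceil B/N\rceil$ this gives $R=O(S)$ and $T=O(S+SB/N)$.

Let $R^*(N,I)$ be the least positive integer $R$ such that, in every dimension, some $(N,I,R)$-method reaches accuracy $\epsilon$ on all instances satisfying Assumption 1.

**Theorem 2.** There is a universal constant $S_0$ such that, for all $N,I\ge1$, all $\sigma>0$ and all parameters with $S\ge S_0$,
$$R^*(N,I)=\Theta\Big(1+S\max\Big\{\frac B{NI},\ \min\Big\{1,\frac BI\Big\}\Big\}\Big).$$
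The same formula holds if the instances must also satisfy Assumption 2. The lower bound already holds for $F(x;\xi)=f(x)+\langle\xi,x\rangle$, where $\xi$ has law $\mathcal N(0,\frac{\sigma^2}{4d}\mathrm{Id})$ or this law conditioned on $\|\xi\|\le\sigma$.

**Remark.** Every successful method has $T\ge cSB/N$. It also has either $R\ge cS$ or $T\ge cSB$. So any method that beats the single-machine iteration count by more than a fixed constant factor needs $\Omega(\Delta L_0\epsilon^{-2}+\Delta L_1\epsilon^{-1})$ rounds. For $N\le B$, Corollary 1(b) obtains the full $N$-fold speedup with that many rounds.

The proof does not depend on synchronous rounds.

**Corollary 2.** Let $S\ge S_0$ and $\sigma>0$. Suppose each machine makes one query per time step, and its responses reach the other machines with a delay of $D$ further steps. On the instances of Theorem 2, every method needs $\Omega(S\min\{B,\,1+D+B/N\})$ time steps.

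For $L_1=0$ this matches the upper bound of [9, Theorem 2.4] up to a constant, with $D$ equal to the ratio of communication time to computation time. That bound was known to be optimal up to logarithmic factors.

### 4.4 Sketch of the Proof of Theorem 1

Fix a round and condition on $x=x_r$. Let $\bar g$ be the average of the $NI$ clipped stochastic gradients of the round, and set
$$G=\|\nabla f(x)\|,\qquad m=\operatorname{clip}_\tau(\nabla f(x)),\qquad \mu=\|m\|,\qquad V=\frac{\sigma^2}{NI}.$$
First, $\bar g$ is a minibatch estimate of $m$, up to a small error relative to $\epsilon+\mu$.

**Lemma 2.** Under the conditions of Theorem 1, $\bar g=m+Y+Z$, where $\|Y\|_{L^2}\le7\theta(\epsilon+\mu)$, $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le V$.

Second, such an estimate gives descent, however large $G$ is.

**Lemma 3.** Under the conditions of Theorem 1, $\mathbb Ef(x_{r+1})-f(x)\le-\frac12\beta\epsilon G+\frac14\beta\epsilon^2$.

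Summing Lemma 3 over the rounds proves the theorem. Appendix C has the details.

### 4.5 Sketch of the Proof of Theorem 2

We hide orthonormal directions $u_1,\dots,u_K$ in $\mathbb R^d$, with $K$ of order $S$. Put $p_\ell=u_1+\dots+u_\ell$ and $p_0=0$. In the usual chain, the next direction appears once a query has a large inner product with the current one. A long query vector can achieve this from a poor estimate. In our function, $u_{\ell+1}$ appears only when a query is close to $p_\ell$ *in Euclidean distance*.

**Lemma 4.** There is a universal constant $C_*\ge1$ with the following property. For orthonormal $u_1,\dots,u_K$, call $x$ *$\ell$-safe* if
$$\|x-p_\ell\|>\tfrac14\qquad\text{and}\qquad|\langle u_j,x\rangle|\le\frac{\|x\|}{C_*K}\quad\text{for all }j>\ell.$$
There are $C^2$ functions $H,H_0,\dots,H_K$ on $\mathbb R^d$ such that:

(a) $H(0)-\inf H\le K$, and $\|\nabla^2H\|\le C_*\min\{1,\|\nabla H\|\}$ everywhere;

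(b) $H_\ell$ involves only the directions $u_1,\dots,u_\ell$, and $\|\nabla H_\ell-\nabla H_{\ell-1}\|\le C_*$ everywhere;

(c) if $1\le\ell\le K/64$ and $x$ is $\ell$-safe, then $\nabla H(x)=\nabla H_\ell(x)$ and $\|\nabla H(x)\|\ge1/C_*$.

By (b), each response carries a bounded signal about $u_\ell$. With too few responses, the probability of locating $u_\ell$ to within $1/4$ is exponentially small in $d$. A union bound over the machines therefore affects only the dimension.

To state this, let $(\mathcal Q,\prec)$ be a finite strict partial order. A *method on $\mathcal Q$* chooses each query $x_q$ as a measurable function of a seed and the responses at all $q'\prec q$. An *$n$-layering with $k$ levels* is a nondecreasing map $\ell:\mathcal Q\to[k]$ under which every $q$ has fewer than $n$ predecessors on its own level.

**Lemma 5.** Let $\mathcal Q$ have an $n$-layering with $k$ levels. Let $K=64k$ and $d\ge CK^2\log(K|\mathcal Q|)$, with $C$ large enough. Draw the orthonormal frame $(u_j)$ uniformly. Answer each query by $\nabla H(x_q)+\zeta_q$. The $\zeta_q$ are independent, with law $\mathcal N(0,\frac{\nu^2}d\mathrm{Id})$ or this law conditioned on $\|\zeta_q\|\le2\nu$. If $\nu>0$ and $(n-1)C_*^2\le\nu^2/4$, then every method on $\mathcal Q$ satisfies
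$$\Pr\big(\|\nabla H(x_q)\|\ge1/C_*\text{ for all }q\in\mathcal Q\big)\ge\tfrac34.$$

**Putting all together.** It remains to rescale $H$ and to count the levels needed to layer the queries of an $(N,I,R)$-method. Appendix D carries this out.

## 5 Conclusion

Local gradient clipping achieves linear speedup with order $\epsilon^{-2}$ communication rounds. With a server step, its round count is optimal up to a universal constant, and bounded, symmetric, unimodal noise does not make the problem easier. The results are theoretical and concern homogeneous data. The lower bound needs high dimension and a fresh sample for each query. We have not determined whether the terms $NL_0$ and $L_1\sigma$ in Corollary 1(a) are necessary for plain averaging.

# Appendix

## A Properties of $(L_0,L_1)$-Smooth Functions

The following is a version of the descent inequality in [3].

**Lemma 6.** Let $L_x=L_0+L_1\|\nabla f(x)\|$. If $L_1\|y-x\|\le1/2$, then
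$$\|\nabla f(y)-\nabla f(x)\|\le2L_x\|y-x\|,\qquad f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+L_x\|y-x\|^2.$$

*Proof.* Let $\bar L$ be the maximum of $L_0+L_1\|\nabla f\|$ on the segment from $x$ to $y$. It bounds the Hessian there. The mean value inequality gives $\bar L\le L_x+L_1\bar L\|y-x\|\le L_x+\bar L/2$. Hence $\bar L\le2L_x$, and both claims follow. ∎

## B Proof of Lemma 1

The case $\lambda=\infty$ is trivial, so let $\lambda<\infty$.

(a) Clipping is the projection onto a ball, so it is 1-Lipschitz. This also settles the second claim when $\|a\|\le\lambda$. Otherwise put $t=\lambda/\|a\|$ and $t'=\min\{1,\lambda/\|b\|\}$. Then
$$\|ta-t'b\|\le t\|a-b\|+|t-t'|\,\|b\|.$$
If $\|b\|\ge\lambda$, the last term equals $t\,\big|\|b\|-\|a\|\big|$. If $\|b\|<\lambda$, it equals $(1-t)\|b\|\le\lambda-t\|b\|=t(\|a\|-\|b\|)$. In both cases it is at most $t\|a-b\|$.

(b) Suppose $\|a\|\le\lambda/2$. Then $\operatorname{clip}_\lambda(a)=\mathbb E(a+Z)$, so the left side is at most
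$$\mathbb E(\|a+Z\|-\lambda)_+\le\mathbb E(\|Z\|-\lambda/2)_+.$$
This vanishes if $\|Z\|\le\lambda/2$ almost surely. In general it is at most $v^2/(2\lambda)$, because $(t-\lambda/2)_+\le t^2/(2\lambda)$.

Suppose $\|a\|>\lambda/2$. Then $\min\{1,\lambda/\|a\|\}=\|\operatorname{clip}_\lambda(a)\|/\|a\|\le2\|\operatorname{clip}_\lambda(a)\|/\lambda$. Apply (a) and $\mathbb E\|Z\|\le v$. ∎

## C Proof of Theorem 1

We use the following fact twice:
$$L_0+L_1t\le L_\epsilon(\epsilon+t)/\epsilon\qquad\text{for }t\ge0.\tag{3}$$

### C.1 Proof of Lemma 2

Drop the index $r$. Write the clipped stochastic gradient of machine $i$ at step $s$ as $m+Y^i_s+Z^i_s$, where $m+Y^i_s$ is its conditional mean given the past.

The $Z^i_s$ are martingale differences and the machines sample independently, so the $Z^i_s$ are pairwise orthogonal in $L^2$. A 1-Lipschitz map does not increase variance, so $\mathbb E\|Z^i_s\|^2\le\sigma^2$. Their average $Z$ therefore has the stated properties. It suffices to bound $\Gamma=\max_{i,s}\|Y^i_s\|_{L^2}$, which is finite because $\|Y^i_s\|\le2\tau$.

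By (1), $L_1\|x^i_s-x\|\le L_1\eta I\tau\le1/2$. Lemma 6 and Lemma 1(a) give
$$\|\operatorname{clip}_\tau(\nabla f(x^i_s))-m\|\le4\min\{1,\tau/G\}(L_0+L_1G)\|x^i_s-x\|\le e^i_s,$$
where $e^i_s=4(L_0+L_1\mu)\|x^i_s-x\|$.

Apply Lemma 1(b) at $a=\nabla f(x^i_s)$. By the choice of $\tau$, its first term is absent or at most $\theta\epsilon$, and $\sigma/\tau\le\theta$. Hence
$$\|Y^i_s\|\le e^i_s+\theta\epsilon+4\theta(\mu+e^i_s)\le2e^i_s+4\theta(\epsilon+\mu).$$
Summing the local steps and using orthogonality,
$$\|x^i_s-x\|_{L^2}\le\eta I(\mu+\Gamma)+\eta\sqrt I\,\sigma.\tag{4}$$
Multiply (4) by $8(L_0+L_1\mu)$. Use $\mu\le\tau$ on the first term and (3) on the second. By (1),
$$2\|e^i_s\|_{L^2}\le\theta(\mu+\Gamma)+\theta(\epsilon+\mu).$$
Thus $\Gamma\le\theta\Gamma+6\theta(\epsilon+\mu)$, which gives $\Gamma\le7\theta(\epsilon+\mu)$. ∎

### C.2 Proof of Lemma 3

Put $\Lambda=\rho/\beta$ and $w=\operatorname{clip}_\Lambda(\bar g)$, so that $x_{r+1}=x-\beta w$. By (1) and $L_\epsilon\ge L_1\epsilon$,
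$$\theta\Lambda\ge\max\{\epsilon,V/\epsilon\}\ge\sqrt V.\tag{5}$$
Let $m'=\operatorname{clip}_\Lambda(m)$ and $M=\|m'\|=\min\{G,\tau,\Lambda\}$. We claim that
$$\|\mathbb Ew-m'\|\le17\theta(\epsilon+M),\qquad\|w\|_{L^2}\le2M+\epsilon+\sqrt V.\tag{6}$$

If $\mu\le\Lambda$, then $M=\mu$. Removing $Y$ from $\bar g$ changes $\mathbb Ew$ by at most $7\theta(\epsilon+M)$. By Lemma 1(b) and (5), the remaining bias is at most $\theta\epsilon+4\theta M$. The second bound follows from $\|w\|\le\|\bar g\|$.

If $\mu>\Lambda$, then $\epsilon\le\theta\mu$ and $\sqrt V\le\theta\mu$ by (5). Lemma 1(a) gives
$$\|w-m'\|_{L^2}\le\frac{2M}\mu\big(7\theta(1+\theta)\mu+\theta\mu\big)\le17\theta M,$$
which implies both bounds. This proves (6).

We have $L_1\|\beta w\|\le\theta$ and $\langle\nabla f(x),m'\rangle=GM$. Lemma 6 and (6) therefore give
$$\frac{\mathbb Ef(x_{r+1})-f(x)}\beta\le-GM+17\theta G(\epsilon+M)+6\beta(L_0+L_1G)(M^2+\epsilon^2+V).$$
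Since $\beta L_0\le\theta^2$, $\beta L_1M\le\theta$ and $M\le G$,
$$\beta(L_0+L_1G)M^2\le2\theta GM.$$
By (1) and (3),
$$\beta(L_0+L_1G)(\epsilon^2+V)\le2\theta^2\epsilon(\epsilon+G).$$
The right side of the descent inequality is thus at most
$$-0.71\,GM+0.1712\,\epsilon G+0.0012\,\epsilon^2.$$
Finally, $\tau,\Lambda\ge\epsilon$ implies $GM\ge G\min\{G,\epsilon\}\ge\epsilon G-\epsilon^2/4$. Substituting gives a bound of at most $-\epsilon G/2+\epsilon^2/4$. ∎

### C.3 Main Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Each server step has length at most $\beta\tau$, so all expectations are finite. Summing Lemma 3 over the rounds and using Assumption 1(ii),
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x_r)\|\le\frac{2\Delta}{\beta\epsilon R}+\frac\epsilon2\le\epsilon.\qquad∎$$

**Remark.** The criterion in [1] also includes the averages $\bar x_{r,s}=\frac1N\sum_ix^i_{r,s}$ inside a round. Lemma 6, (1) and (4) give $\mathbb E[\|\nabla f(\bar x_{r,s})\|\mid x_r]\le G+\theta(G+\epsilon)$. So that criterion is at most $1.02\,\epsilon$.

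*Proof of Corollary 1.* (a) Take $\alpha=1$ and the largest $\eta$ satisfying (1). Then $\eta\tau I\le\rho$, so the algorithm is CELGC. The choice $R=\lceil4\Delta/(\eta I\epsilon^2)\rceil$ gives (2).

Under Assumption 2(i) we have $\tau=100(\epsilon+\sigma)$. Put
$$N'=N+\frac{L_1\sigma}{L_\epsilon},\qquad I=\Big\lceil\frac{\sigma^2}{NN'\epsilon^2}\Big\rceil.$$
Each term of (2) is then $O(SN')$. If $N\le\sigma/\epsilon$, then $SN'\le\Delta(NL_0+2L_1\sigma)/\epsilon^2$. In that case also $NN'\le2\sigma^2/\epsilon^2$. Hence $I=O(\sigma^2/(NN'\epsilon^2))$ and $RI=O(S\sigma^2/(N\epsilon^2))$.

(b) Take any $\eta$ satisfying the first inequality in (1). Choose $\alpha$ so that the second is an equality. ∎

## D Proof of Theorem 2

### D.1 Proof of Lemma 4

**Construction.** Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Write $z_j=\langle u_j,x\rangle$. For $A\subseteq[K]$, call $v_A=\sum_{j\in A}u_j$ a *vertex*.

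For $A\subsetneq[K]$, let $j(A)=\min([K]\setminus A)$ and
$$b_A(x)=\chi(8\|x-v_A\|-1)\,z_{j(A)}.$$
This function equals $z_{j(A)}$ within distance $1/8$ of $v_A$ and vanishes beyond distance $1/4$. The supports are therefore disjoint. Since $z_{j(A)}=\langle u_{j(A)},x-v_A\rangle$, we have $|b_A|\le1/4$ and $\|\nabla b_A\|,\|\nabla^2b_A\|\le C_0$ for a universal $C_0\ge1$. Set
$$\delta=\frac1{336\,C_0},\qquad a=\frac{\delta}{8\sqrt K}.$$

Let $\varphi(t)=\min\{1,2t_+\}$. Then
$$|t-\varphi(t)|=\operatorname{dist}(t,\{0,1\})\ \text{ for all }t,\qquad t-\varphi(t)\le0\ \text{ for }t\le1.\tag{7}$$
Define $w$ by $w(0)=0$ and $w'(t)=\frac1a\int_a^{2a}\varphi(t-s)\,ds$. It is $C^2$, vanishes on $(-\infty,a]$, and satisfies
$$0\le w(t)\le|t|,\qquad0\le w'\le1,\qquad0\le w''\le2,\qquad|w'-\varphi|\le4a.$$

Define $q$ on $[0,\infty)$ by $q(0)=q'(0)=0$ and $q''(t)=\chi(t-2)$. Then $q(t)=t^2/2$ on $[0,2]$, and $2\le q'\le3$ on $[2,\infty)$. Put
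$$\kappa(x)=\chi\big(\|x\|/\sqrt K-2\big),\qquad W_\ell(x)=\sum_{j\le\ell}w(z_j),$$
and for $0\le\ell\le K$ let
$$h_\ell(x)=Kq\big(\|x\|/\sqrt K\big)-\kappa(x)W_\ell(x)-\delta\sum_{A\subsetneq[\ell]}b_A(x).$$
For $\ell=K$, the first two terms have a small combined gradient only near the vertices. The third tilts the function at every vertex except $p_K$.

On the support of $\kappa$ we have $0\le W_\ell\le\sqrt K\|x\|\le3K$. Also
$$\|\nabla W_\ell\|\le\sqrt K,\quad\|\nabla^2W_\ell\|\le2,\quad\|\nabla\kappa\|\le C/\sqrt K,\quad\|\nabla^2\kappa\|\le C/K.$$
The first term of $h_\ell$ has gradient norm at most $3\sqrt K$ and Hessian norm at most 1. By the product rule there is a universal $C_1$ with
$$\|\nabla h_\ell\|\le C_1\sqrt K,\qquad\|\nabla^2h_\ell\|\le C_1,\qquad h_\ell\ge-4K.\tag{8}$$

One more term removes the remaining critical points. Let $v=p_K/\sqrt K$, $\psi(x)=\sqrt{K+\|x\|^2}$ and $C_2=2(C_1+1)$. Define
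$$g(x)=\frac{\langle v,x\rangle-\psi(x)/4}{\sqrt K},\qquad\omega(t)=\int_0^t(1-\chi(8s))\,ds,\qquad E(x)=C_2K\,\omega(g(x)).$$
Here $\omega=0$ on $(-\infty,0]$ and $\omega'=1$ on $[1/8,\infty)$. With $\lambda=C_2\omega'(g(x))\in[0,C_2]$,
$$\nabla E=\lambda\sqrt K\Big(v-\frac x{4\psi}\Big),\qquad\langle\nabla E,u_j\rangle\ge\frac{3\lambda}4\ \text{ whenever }z_j\le1.\tag{9}$$
Since $\|\nabla g\|\le5/(4\sqrt K)$ and $\|\nabla^2g\|\le1/(4K)$, we have $\|\nabla E\|\le C\sqrt K$ and $\|\nabla^2E\|\le C$.

Finally, set
$$h=h_K-E,\qquad\Phi(t)=K\log(1+e^{t/K}),\qquad H=\Phi\circ h,\qquad H_\ell=\Phi\circ h_\ell.$$
Note that $\Phi>0$, $0<\Phi'<1$ and $0<\Phi''\le\Phi'/K$.

**Claim.** $\|\nabla h(x)\|\ge\delta/2$ for every $x$.

*Case 1: $g(x)\ge1/8$.* Then $\lambda=C_2$, so $\|\nabla h\|\ge(\frac34C_2-C_1)\sqrt K\ge1$.

*Case 2: $g(x)<1/8$ and $\|x\|\ge2\sqrt K$.* Every $b_A$ vanishes near $x$, and
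$$\langle v,x\rangle<\frac\psi4+\frac{\sqrt K}8\le\frac{\|x\|}2.$$
Write $\hat e=x/\|x\|$. Since $q'\ge2$, $\chi'\le0$ and $W_K\ge0$,
$$\nabla h=t\,\hat e-\lambda\sqrt K\,v-\kappa\nabla W_K\qquad\text{for some }t\ge2\sqrt K.$$
For every $t'\ge0$, the bound $\langle v,\hat e\rangle\le1/2$ gives $\|t\hat e-t'v\|^2\ge t^2-tt'+t'^2\ge\frac34t^2$. Hence $\|\nabla h\|\ge(\sqrt3-1)\sqrt K$.

*Case 3: $g(x)<1/8$ and $\|x\|<2\sqrt K$.* Now
$$\langle v,x\rangle\le\Big(\frac{\sqrt5}4+\frac18\Big)\sqrt K\le\frac34\sqrt K.\tag{10}$$
Let $P=x-\sum_j\varphi(z_j)u_j$. By (7), $\|P\|$ is the distance from $x$ to the nearest vertex. Moreover,
$$\nabla h=P-\nabla E+e-\delta\sum_{A\subsetneq[K]}\nabla b_A,\qquad\|e\|\le4a\sqrt K=\frac\delta2,\tag{11}$$
where $e=\sum_j(\varphi(z_j)-w'(z_j))u_j$.

Suppose first that $\|x-v_A\|<1/8$ for some $A$. By (10), $A\ne[K]$. For $j=j(A)$ we have $|z_j|<1/8$ and $\nabla b_A=u_j$. Then (7), (9) and (11) give $\langle\nabla h,u_j\rangle\le\delta/2-\delta=-\delta/2$.

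Otherwise $\|P\|\ge1/8$, and (9) gives
$$\|P-\nabla E\|\ge\frac18-\frac54\lambda\sqrt K.\tag{12}$$
Let $J=\{j:z_j\le1\}$. By (10), the Cauchy–Schwarz inequality and $\sum_j(1-z_j)^2\le9K$,
$$\frac K4\le\sum_{j=1}^K(1-z_j)\le\sum_{j\in J}(1-z_j)\le3\sqrt{K|J|}.$$
So $\sqrt{|J|}\ge\sqrt K/12$. For $j\in J$, (7) and (9) give $\langle P-\nabla E,u_j\rangle\le-3\lambda/4$. Therefore
$$\|P-\nabla E\|\ge\frac{\lambda\sqrt K}{16}.\tag{13}$$
Adding (12) to 20 times (13) gives $\|P-\nabla E\|\ge1/168=2\delta C_0$. By (11),
$$\|\nabla h\|\ge2\delta C_0-\delta/2-\delta C_0\ge\delta/2.$$
This proves the claim.

**Proof of (a).** We have $h(0)=0$ and $H>0$, so $H(0)-\inf H\le K\log2$. Also
$$\|\nabla^2H\|\le\Phi'(h)\big(\|\nabla^2h\|+\|\nabla h\|^2/K\big)\le C\,\Phi'(h).$$
By the claim, $\Phi'(h)\le\min\{1,2\|\nabla H\|/\delta\}$.

**Proof of (b).** If $A\subsetneq[\ell]$, then $j(A)\le\ell$. So $h_\ell$ involves only $u_1,\dots,u_\ell$.

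The difference $h_{\ell-1}-h_\ell$ equals $\kappa\,w(z_\ell)$ plus $\delta$ times a sum of functions $b_A$ with disjoint supports. On the support of $\kappa$ we have $w(z_\ell)\le3\sqrt K$. Hence $|h_\ell-h_{\ell-1}|\le4\sqrt K$ and $\|\nabla h_\ell-\nabla h_{\ell-1}\|\le C$. With (8),
$$\|\nabla H_\ell-\nabla H_{\ell-1}\|\le\|\nabla h_\ell-\nabla h_{\ell-1}\|+\frac{|h_\ell-h_{\ell-1}|}K\|\nabla h_{\ell-1}\|\le C+4C_1.$$

**Proof of (c).** Take $C_*\ge32/\delta$. An $\ell$-safe point $x$ then has $|z_j|\le a\|x\|/(4\sqrt K)$ for $j>\ell$. We check that every term of $h-h_\ell$ vanishes near $x$.

- Consider $\kappa\,w(z_j)$ with $j>\ell$. If $\|x\|>3\sqrt K$, then $\kappa=0$ near $x$. Otherwise $|z_j|<a$, so $w(z_j)=0$ near $x$.
- Consider $b_A$, where $A$ is not a proper subset of $[\ell]$. If $A=[\ell]$, then $x$ lies outside its support by the first safety condition. Otherwise $A$ contains some $j>\ell$. Points in the support of $b_A$ then have norm at most $2\sqrt K$ and $z_j\ge3/4$, so $x$ is not among them.
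- Consider $E$. We have $\langle v,x\rangle\le\sqrt{\ell/K}\,\|x\|+a\|x\|/4\le\|x\|/4<\psi(x)/4$. So $g<0$ and $E=0$ near $x$.

Thus $H=H_\ell$ near $x$. By (8), $h(x)\ge-4K$. The claim then gives $\|\nabla H(x)\|\ge\delta/(2(1+e^4))$.

Choosing $C_*$ large enough for all three parts completes the proof. ∎

### D.2 Proof of Lemma 5

We use the spherical cap bound [20, Lemma 2.2]. If $u$ is uniform on the unit sphere of a $d'$-dimensional subspace and $\|y\|\le1$, then
$$\Pr(\langle u,y\rangle\ge t)\le e^{-d't^2/2}\qquad\text{for }0<t<1.\tag{14}$$

Consider untruncated noise first. In the *ideal run*, query $q$ is answered by $\nabla H_{\ell(q)}(x_q)+\zeta_q$, with the same frame, seed and noise as in the real run. Suppose every ideal query $x_q$ is $\ell(q)$-safe. By Lemma 4(c) and induction along $\prec$, the two runs then coincide, and $\|\nabla H(x_q)\|\ge1/C_*$ for all $q$. So fix $q$, put $\ell=\ell(q)$, and consider the two ways in which the ideal query $x_q$ can be unsafe.

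*Correlation with later directions.* Levels are nondecreasing. Hence $x_q$ is determined by the seed, the noise and $u_1,\dots,u_\ell$. Given these, each $u_j$ with $j>\ell$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. By (14), the second safety condition fails with probability at most
$$2K\exp\Big(-\frac{d-K}{2C_*^2K^2}\Big).\tag{15}$$

*Closeness to $p_\ell$.* Let $\mathcal E=\{\|x_q-p_\ell\|\le1/4\}$. Let $\mathbb P$ be the joint law, in the ideal run, of the frame, the seed and the responses at the predecessors of $q$. By transitivity, these responses are generated without reference to any others. Let $\mathbb P_0$ be the same law when the predecessors on level $\ell$ are answered with $\nabla H_{\ell-1}$ in place of $\nabla H_\ell$.

Under $\mathbb P_0$, the vector $y=x_q-p_{\ell-1}$ is determined by the seed, the noise and $u_1,\dots,u_{\ell-1}$. On $\mathcal E$ we have $\|y-u_\ell\|\le1/4$. This forces $y\ne0$ and $\langle u_\ell,y/\|y\|\rangle\ge\sqrt{15}/4$. By (14),
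$$\mathbb P_0(\mathcal E)\le e^{-15(d-K)/32}.$$

List the predecessors in an order extending $\prec$. Given the frame, the seed and the earlier responses, the next response is Gaussian with covariance $\frac{\nu^2}d\mathrm{Id}$ under both laws. The two means agree, except at the at most $n-1$ predecessors on level $\ell$. There they differ by a vector $b$ with $\|b\|\le C_*$, by Lemma 4(b). The corresponding factor of the likelihood ratio is
$$\exp\Big(\frac d{\nu^2}\big(\langle b,\zeta\rangle-\|b\|^2/2\big)\Big),$$
where $\zeta$ is the noise under $\mathbb P_0$. Its conditional second moment under $\mathbb P_0$ is $e^{d\|b\|^2/\nu^2}$. By the tower property,
$$\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\le e^{(n-1)C_*^2d/\nu^2}\le e^{d/4}.$$
The Cauchy–Schwarz inequality now gives
$$\mathbb P(\mathcal E)\le\exp\Big(\frac d8-\frac{15(d-K)}{64}\Big)=\exp\Big(-\frac{7d-15K}{64}\Big).\tag{16}$$

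*Truncation.* By Gaussian concentration, $\Pr(\|\zeta_q\|>2\nu)\le e^{-d/2}$. So the truncated and untruncated noises can be coupled to differ at $q$ with at most this probability.

Add $e^{-d/2}$, (15) and (16), and sum over $q\in\mathcal Q$. For $d\ge CK^2\log(K|\mathcal Q|)$ with $C$ large enough, the total is at most $1/4$. ∎

### D.3 Main Proof of Theorem 2

**Upper bound.** If $B\ge I$, use Corollary 1(b). If $B<I$, let one machine run Algorithm 1 by itself, with $N=I=1$ in the algorithm. By Corollary 1(b) it needs $O(SB)$ queries, which take $O(1+SB/I)$ rounds. Both bounds use only Assumption 1.

**Scaling.** By translation, assume $x_0=0$. Let $S_0=512C_*^3$ and set
$$k=\Big\lfloor\frac S{256C_*^3}\Big\rfloor\ge2,\qquad K=64k,\qquad\nu=\frac\sigma{4C_*\epsilon},\qquad n=1+\Big\lfloor\frac{\nu^2}{4C_*^2}\Big\rfloor.$$
Then $k\ge cS$ and $n\ge cB$. With $\epsilon'=2C_*\epsilon$ and $\varrho=C_*\epsilon'/L_\epsilon$, define
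$$f(x)=\epsilon'\varrho\,H(x/\varrho),\qquad F(x;\xi)=f(x)+\langle\xi,x\rangle,\qquad\xi=\epsilon'\zeta,$$
where $\zeta$ is the noise of Lemma 5. By Lemma 4(a),
$$f(0)-\inf f\le\frac{4C_*^3\epsilon^2K}{L_\epsilon}\le\Delta,\qquad\|\nabla^2f\|\le L_\epsilon\min\Big\{1,\frac{\|\nabla f\|}\epsilon\Big\}\le L_0+L_1\|\nabla f\|.$$
Since $\epsilon'\nu=\sigma/2$, the noise has the law stated in the theorem. Assumption 1 holds, and Assumption 2 holds in the truncated case.

Suppose the queries of a method have an $n$-layering with $k-1$ levels. Treat the output $\hat x$ as a final query on level $k$. By Lemma 5, $\|\nabla f(\hat x)\|\ge2\epsilon$ with probability at least $3/4$. Hence some fixed frame gives $\mathbb E\|\nabla f(\hat x)\|\ge3\epsilon/2$. Therefore
$$\text{every $n$-layering of the queries of a successful method has at least $k$ levels.}\tag{17}$$

**Counting levels.** Index the queries by round $r\in\{0,\dots,R-1\}$, machine $i$ and step $s\in\{0,\dots,I-1\}$. We use two layerings.

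First, give $(r,i,s)$ the level $r\lceil I/n\rceil+\lfloor s/n\rfloor+1$. Its predecessors on that level all belong to machine $i$, and there are fewer than $n$ of them. By (17), $R\lceil I/n\rceil\ge k$, so
$$R\ge\frac k2\min\Big\{1,\frac nI\Big\}.$$

Second, list all queries in an order extending $\prec$, and cut the list into consecutive groups of $n$. By (17), $\lceil NIR/n\rceil\ge k$, so
$$R\ge\frac{(k-1)n}{NI}\ge\frac{kn}{2NI}.$$

Together with $R\ge1$, $k\ge cS$ and $n\ge cB$, these inequalities prove the lower bound. ∎

**Remark.** The hard function does not attain its infimum. If a minimizer is required and $L_1\epsilon=O(L_0)$, as in [1], use $H_K$ in place of $H$. It is coercive, has the same gap bound, has a bounded Hessian, and agrees with $H$ near safe points. Scaling with $L_0$ in place of $L_\epsilon$ gives the same lower bound.

### D.4 Proof of Corollary 2

Index the queries by time $t\in\{0,\dots,T-1\}$ and machine $i$. Then $(t',i')\prec(t,i)$ when $t'<t-D$, or when $i'=i$ and $t'<t$. This relation is transitive. Let
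$$b=\Big\lceil\min\Big\{\frac n2,\ D+\frac n{2N}\Big\}\Big\rceil,$$
and give $(t,i)$ the level $\lfloor t/b\rfloor+1$. The number of its predecessors on that level is at most
$$(b-1)+(N-1)(b-1-D)_+<n.$$
By (17), $\lceil T/b\rceil\ge k$, so $T\ge kb/2$. Since $b\ge\frac14\min\{n,\,1+D+n/N\}$, the corollary follows. ∎
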